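# A Short Runtime Analysis of Bias-invariant Neuroevolution by Counting Mutations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neuroevolution trains neural networks by evolutionary search. Fischer, Warwicker and Witt (GECCO 2024) introduced the bias-invariant neuroevolution algorithm (BINA). Their main theorem concerns one neuron in two dimensions, with harmonic mutation and no bias. It states that BINA at resolution $r$ optimises $\mathrm{Fraction}_c$, for constant $0<c\le 1/2$, in expected time $O(\log^2 r)$.

We give a shorter, self-contained proof. One identity for intervals replaces the geometric case analysis, and a count of useful and harmful mutations replaces the drift sums. With different constants, the same argument proves the bound for every constant fixed bias in $(-1,1)$, which the original paper posited without proof.

## CCS CONCEPTS

• **Theory of computation** → Theory of randomized search heuristics.

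## KEYWORDS

Neuroevolution, Runtime analysis, Harmonic mutation, Drift

## 1 INTRODUCTION

In neuroevolution, the parameters of an artificial neural network (ANN) are found by mutation and selection. Fischer, Larsen and Witt [4] began the runtime analysis of such methods with small networks that learn arcs of the unit circle. They used harmonic mutation, which takes a step of length $\ell$ with probability proportional to $1/\ell$. This operator was analysed earlier by Dietzfelbinger et al. [1] and by Doerr, Doerr and Kötzing [2].

Fischer, Warwicker and Witt [5] gave each neuron an additional parameter, the bend, and called the resulting algorithm BINA. Their main result [5, Theorem 3.4] is that a single planar neuron without bias learns an arc of constant length at most $\pi$ in expected time $O(\log^2 r)$. We know of no other proof of it. The difficulty is that, near the optimum, selection sees only the larger of the errors in angle and bend, so the smaller error is free to grow. The proof in [5] derives the fitness from three geometric configurations. It then computes the drift of each error through separate sums for steps that approach, overshoot or leave the optimum.

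Our contribution is a proof without these cases and sums. Probability and step length cancel under harmonic mutation, as in the drift arguments of [2, 4], so it suffices to *count* mutations. If the two errors differ by $G$, only $O(G+1)$ mutations can raise the smaller one, while at least $\lfloor G/2\rfloor$ mutations lower the maximum by their full length. A constant weight on the maximum therefore pays for all losses. The count holds whichever error is larger, and it covers simultaneous mutations and wrap-around.

We keep three ideas from [5]: expressing the fitness as a maximum, applying multiplicative drift [3] to a weighted potential, and starting with a jump in both parameters. Everything we use is proved below. The online fitness setting of [5] is a separate topic and is not treated here.

Section 2 fixes the model. Section 3 proves the theorem and extends it to a constant fixed bias, and Section 4 concludes.

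## 2 PRELIMINARIES

Let $[r]=\{1,\dots,r\}$ and $H_r=\sum_{\ell\in[r]}1/\ell=\Theta(\log r)$. All bounds are for $r\to\infty$, so we assume that $r$ is sufficiently large.

### 2.1 ANN Topology

We consider one V-neuron [5] with two inputs. It classifies a wedge of the plane as positive, and without bias the apex of the wedge is the origin. A search point $x=(\varphi,\theta)\in\{0,\dots,r\}^2$ consists of an *angle* and a *bend*. The wedge has direction $2\pi\varphi/r$ and half-opening $\pi\theta/r$. We identify $\varphi=r$ with $\varphi=0$.

We measure arcs in units of $\pi/r$. The unit circle then has length $2r$, and the positively classified arc $B$ has centre $2\varphi$ and half-length $\theta$.

### 2.2 Algorithm

BINA starts from a uniformly random search point $x$ and repeats two steps.

1. Create $y$ from $x$ by mutating each component independently with probability $p$. A mutation adds $\sigma\ell$, where $\sigma\in\{-1,1\}$ is uniform and, independently, $\ell\in[r]$ has probability $1/(\ell H_r)$. The angle is reduced modulo $r$ and the bend modulo $r+1$.
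2. Replace $x$ by $y$ if the fitness $f$ satisfies $f(y)\ge f(x)$.

The pseudocode in [5] has $p=1/3$, and the no-bias analysis there uses $p=1/2$. We allow any constant $0<p\le1/2$.

We call $(\sigma,\ell)$ a *move* of length $\ell$. A given component makes this move with probability $\kappa/\ell$, where
$$\kappa:=\frac{p}{2H_r}=\Theta(1/\log r).$$

### 2.3 Benchmark and Fitness Function

Fix a constant $0<c\le1/2$. The target of $\mathrm{Fraction}_c$ is the arc $A$ of polar angles $[0,2c\pi]$. In our units, both its centre and its half-length equal $cr$. (This matches the optimum and the examples in [5]. The interval $[0,c\pi]$ printed in the definition there is our instance $c/2$.)

The fitness is the correctly classified proportion of the circle,
$$f(x)=1-\frac{|A\triangle B|}{2r}.$$

Let $x^*$ be obtained by rounding both entries of the ideal solution $(cr/2,cr)$ to a nearest integer. We bound the time until the current search point is $x^*$. This point is optimal in the sense of [4], since each component is off by less than $1$. By Lemma 3.1 below, it also has maximum fitness among all search points.

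## 3 ANALYSIS OF THE BIAS-INVARIANT NA

Suppose that $x$ and $y$ differ by at most $k\ge1$ in each component. A component that must change does so correctly with probability at least $\kappa/k$. One that must stay does so with probability at least $1-p\ge\kappa/k$. Hence
$$\mathrm{Prob}[x\text{ is mutated into }y]\ge(\kappa/k)^2. \tag{1}$$

### 3.1 No Bias

The *error* $d_\varphi$ of the angle is the distance along the circle between $2\varphi$ and $cr$. The error of the bend is $d_\theta=|\theta-cr|$. Put
$$M=\max\{d_\varphi,d_\theta\}.$$
The point $x^*$ minimises both errors, and $M(x^*)\le1$.

**Lemma 3.1.** *If $M(x)<cr/2$, then for every search point $y$ we have $f(y)\ge f(x)$ if and only if $M(y)\le M(x)$.*

*Proof.* Consider any search point with $M<cr/2$ or $f>1-c$. Then $A$ and $B$ intersect and do not cover the circle. Indeed, under the first condition the centre of $B$ lies in $A$, and both arcs lie within distance $cr+2M<r$ of the centre of $A$. Under the second, neither all of $A$ nor all of its complement can be misclassified.

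Cut the circle at an uncovered point. The arcs become intersecting intervals, whose centres differ by some $u$ and whose half-lengths differ by $v=\theta-cr$. Adding the distances between corresponding endpoints gives
$$|A\triangle B|=|u-v|+|u+v|=2\max\{|u|,|v|\}.$$
This is at most $2r$, so $|u|\le r$ and therefore $|u|=d_\varphi$. Thus $f=1-M/r$.

The formula applies to $x$ and gives $f(x)>1-c$. Either inequality in the statement then makes it apply to $y$ as well, and the equivalence follows. □

We now count moves to bound the drift of the potential
$$Z:=d_\varphi+d_\theta+32M\le 34M.$$

**Lemma 3.2.** *Let $200\le M(x)<cr/2$, and let $x'$ be the search point after one iteration from $x$. Then $\mathrm E[Z(x)-Z(x')]\ge\kappa Z(x)/272$.*

*Proof.* Write the errors of $x$ as $M$ and $M-G$, where $G\ge 0$. Call the corresponding components *leading* and *trailing*. By Lemma 3.1, an offspring is accepted exactly when both its errors are at most $M$. So neither the leading error nor the maximum can increase in this iteration.

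*Gains.* For each $\ell\le M/2$, with probability at least $\kappa/(2\ell)$ only the leading component mutates, and it moves by $\ell$ towards its ideal value. Its error falls by $\ell$ (bend) or $2\ell$ (angle), and the offspring is accepted. If $\ell\le G/2$, the maximum falls by the same amount. Each such move contributes at least $\kappa/2$ to the respective expected decrease. In expectation, the leading error therefore falls by at least $\lfloor M/2\rfloor\kappa/2\ge\kappa(M-2)/4$, and likewise the maximum falls by at least $\kappa(G-2)/4$.

*Losses.* Whatever the leading component does, the trailing error can grow only through a move to a value with error in $(M-G,M]$. There are at most $2(G+1)$ such values, and each is reached by at most one move of each sign. A move of length $\ell$ raises the error by at most $2\ell$. This holds even with wrap-around, by the triangle inequality: errors below $r/4$ are distances on a cycle of length $2r$ (angle) or $r+1$ (bend). So there are at most $4(G+1)$ harmful moves, and each costs at most $(\kappa/\ell)\cdot2\ell=2\kappa$ in expectation.

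When we add the three bounds, $G$ cancels:
$$\mathrm E[Z(x)-Z(x')]\ \ge\ \kappa\left(\frac{M-2}{4}+32\cdot\frac{G-2}{4}-8(G+1)\right)=\kappa\,\frac{M-98}{4}.$$
Since $M\ge200$, this is at least $\kappa M/8\ge\kappa Z(x)/272$. □

**Theorem 3.3** ([5, Theorem 3.4])**.** *For every constant $0<c\le1/2$, BINA with one neuron and no bias optimises the two-dimensional $\mathrm{Fraction}_c$ in expected time $O(\log^2r)$, from any initial search point.*

*Proof.* There are $\Omega(r^2)$ search points with $M<cr/2$. By (1), each is generated with probability at least $(\kappa/r)^2$. By Lemma 3.1, each is fitter than every point with $M\ge cr/2$. So $M<cr/2$ holds after $O(\kappa^{-2})$ expected iterations, and from then on $M$ never increases.

Restart the clock, let $x_t$ be the search point at time $t$, and let $T$ be the first time at which $M<200$. As in multiplicative drift analysis [3], iterating Lemma 3.2 gives
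$$\mathrm{Prob}[T>t]\le\mathrm E\big[Z(x_t)\mathbf 1_{T>t}\big]\le34r\,(1-\kappa/272)^t.$$
The right-hand side falls below $1$ after $O(\kappa^{-1}\log r)$ steps, and its remaining terms sum to $O(\kappa^{-1})$. Hence $\mathrm E[T]=O(\kappa^{-1}\log r)$.

Once $M<200$, each iteration generates $x^*$ with probability at least $(\kappa/201)^2$ by (1), and $x^*$ is accepted by Lemma 3.1. The total expected time is $O(\kappa^{-2}+\kappa^{-1}\log r)=O(\log^2r)$. □

### 3.2 Further Discussion

The formula $f=1-M/r$ needs a restriction such as the one in Lemma 3.1. The hypotheses of [5, Lemma 3.2], namely positive fitness and a half-opening of at most $\pi/2$, do not suffice. If $A$ and $B$ are opposite quarters of the circle, the formula gives $0$ although the fitness is $1/2$. In our proof, the first jump leaves such configurations behind for good.

The count in Lemma 3.2 does not need evenly spaced values. This lets us confirm the fixed-bias bound posited in [5, Section 3.2]. With bias $b$, the apex of the wedge lies at $b$ times the unit vector in the direction of the wedge.

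**Theorem 3.4.** *For all constants $0<c\le1/2$ and $b\in(-1,1)$, BINA with one neuron and bias fixed at $b$ optimises the two-dimensional $\mathrm{Fraction}_c$ in expected time $O(\log^2r)$.*

*Proof.* The ray from $(b,0)$ in direction $\beta\in[0,\pi]$ meets the unit circle at polar angle $h(\beta)=\beta-\arcsin(b\sin\beta)$. We have $h(0)=0$, $h(\pi)=\pi$ and
$$|h'(\beta)-1|=\frac{|b\cos\beta|}{\sqrt{1-b^2\sin^2\beta}}\le|b|.$$
So $B$ has centre $2\varphi$ and half-length $g(\theta)=(r/\pi)h(\pi\theta/r)$. The values $g(0),\dots,g(r)$ rise from $0$ to $r$ in steps between $\lambda:=1-|b|$ and $2$.

Redefine $d_\theta=|g(\theta)-cr|$, and let $x^*$ minimise both errors. Again $M(x^*)\le1$, and each component of $x^*$ is less than $1$ from its ideal value. Lemma 3.1 holds with the same proof, now with $v=g(\theta)-cr$.

In the proof of Lemma 3.2, a useful move of length $\ell$ now gains between $\lambda\ell$ and $2\ell$. There are at most $4(G+1)/\lambda$ harmful moves, and each still costs at most $2\kappa$. Replace the weight $32$ by $32/\lambda^2$. For $200/\lambda^2\le M<cr/2$, the drift is then at least
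$$\kappa\left(\frac{\lambda(M-2)}4+\frac{8(G-2)}\lambda-\frac{8(G+1)}\lambda\right)\ge\frac{\kappa\lambda M}{8}=\Omega(\kappa Z).$$

There are still $\Omega(r^2)$ points with $M<cr/2$, and every point with $M<200/\lambda^2$ is within $O(1)$ of $x^*$ in each component. The proof of Theorem 3.3 therefore applies with these constants. □

## 4 CONCLUSIONS

For one planar neuron without bias, the $O(\log^2r)$ bound for BINA on $\mathrm{Fraction}_c$ follows from an identity for intervals, a count of moves and a direct jump estimate. The count uses only upper and lower bounds on the spacing of the parameter values, so it also covers every constant fixed bias in $(-1,1)$. We have not analysed a mutating bias or several neurons, and it would be interesting to know whether a similar count works there.
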